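# Characterizing the Weights that Make the Transportation Polytope a Positive Definite Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing $\varphi(F)e^{-\langle F,T\rangle}$ over the integral transportation matrices $F$ between two histograms of mass $N$ defines a similarity $k_\varphi$. Cuturi stated in 2007 that $k_\varphi$ is positive definite for a family of factorial weights $\varphi_a$, $0\le a<2$, whenever $K=[e^{-t_{ij}}]$ is positive semidefinite. In 2012 he proved this for $\varphi=1$. We replace these sufficient conditions by necessary and sufficient ones. A weight that is a product over cells gives a positive definite kernel for all such $T$ exactly when two explicit power series have nonnegative coefficients up to degree $N$. An arbitrary weight that ignores the labels of rows and columns does so exactly when one matrix indexed by set partitions is positive semidefinite. We then settle the family $\varphi_a$ for every real $a$ and every fixed symmetric $T$ on at least two bins. The kernel is positive definite at all masses if and only if $a\in\{0\}\cup[\frac12,\infty)$ and $K$ becomes positive semidefinite when its diagonal is multiplied by $2^a$. For $a\geq\frac12$ this removes the bound $a<2$ and weakens the hypothesis on $T$ as far as possible. For $0<a<\frac12$ the 2007 statement is false: positive definiteness fails for every $T$ and all large $N$.

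## 1 Introduction

Kernel methods compare images, texts and other bags of components through positive definite kernels on histograms. When some bins are closer than others, the optimal transportation distance is a natural way to compare histograms, but its negative exponential is not positive definite in general. One remedy, modeled on the alignment kernels of Vert *et al.* [2004], is to add up the contributions of all transportation plans instead of keeping only the best one.

This approach is due to Cuturi [2007]. Write $\Sigma_{d,N}$ for the set of vectors of $\mathbb N^d$ with sum $N$, and $U(r,c)$ for the set of nonnegative integral matrices with row sums $r$ and column sums $c$. Given a real symmetric $d\times d$ cost matrix $T$ and a weight $\varphi$, put $K=[e^{-t_{ij}}]$ and

$$k_\varphi(r,c)=\sum_{F\in U(r,c)}\varphi(F)\,e^{-\langle F,T\rangle}=\sum_{F\in U(r,c)}\varphi(F)\prod_{i,j}K_{ij}^{f_{ij}}. \qquad (1)$$

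A kernel is *positive definite* if its Gram matrices are positive semidefinite, and *strictly* so if those on distinct points are also invertible. We call $\varphi$ *admissible at mass $N$* if $k_\varphi$ is positive definite on $\Sigma_{d,N}$ for every $d$ and every $T$ for which $K$ is positive semidefinite. The main result of Cuturi [2007, Proposition 3] states that the weights

$$\varphi_a(F)=\prod_i\frac{(2f_{ii})!^{\,a}}{f_{ii}!}\prod_{i\ne j}f_{ij}!^{\,2a-1},\qquad 0\le a<2,$$

are admissible at all masses. Its proof adapts the random permanents of Barvinok [2008].

The weight $\varphi=1$ was left open there, and Cuturi [2012, Theorem 1] later proved it admissible. This is the strongest earlier result we know. The Fisher–Yates weight $\varphi_0$ has also been studied for its links with entropic transportation [Duan *et al.*, 2026]. These works treat particular weights, and we know of no earlier characterization of the admissible ones.

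We give such a characterization for two large classes. Section 2 treats all weights that are products over cells, allowing the factors to depend on the locations of the bins. Section 3 treats weights that need not factor but ignore the labels of rows and columns. Section 4 determines all pairs $(a,T)$ for which $k_{\varphi_a}$ is positive definite at every mass. This strengthens the 2007 proposition for $a\ge\frac12$ and disproves it for $0<a<\frac12$. We end in Section 5 with a bound on the smallest eigenvalue of the 2012 kernel that is uniform in $N$, and with the cases that remain open.

## 2 Product weights

Let $\mathcal X$ be a set. For $n\in\mathbb N$, let $v_n:\mathcal X\to\mathbb R$ be a function and $w_n:\mathcal X\times\mathcal X\to\mathbb R$ a symmetric function, with $v_0=w_0=1$. For $d$ bins located at points $x_1,\dots,x_d$ of $\mathcal X$, not necessarily distinct, consider the symmetric kernel

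$$k(r,c)=\sum_{F\in U(r,c)}\ \prod_i v_{f_{ii}}(x_i)\prod_{i\ne j}w_{f_{ij}}(x_i,x_j). \qquad (2)$$

This form allows the cost of moving $n$ units to be nonlinear in $n$. Introduce the formal series $V_x(z)=\sum_n v_n(x)z^n$ and $W_{xy}(z)=\sum_n w_n(x,y)z^n$, and define $\ell_m$ and $q_m$ by

$$\log W_{xy}(z)=\sum_{m\ge1}\ell_m(x,y)z^m,\qquad Q_x(z)=\frac{V_x(z)}{W_{xx}(z)}=\sum_{m\ge0}q_m(x)z^m .$$

**Proposition 1** *Fix $N\ge1$ and consider the condition*

$(C_N)$ *for $1\le m\le N$, the kernel $\ell_m$ is positive definite on $\mathcal X$ and $q_m\ge0$ on $\mathcal X$.*

*(i) If $(C_N)$ holds, then for all $d$ and $x_1,\dots,x_d$ the kernel*

$$k(r,c)-\mathbf 1(r=c)\prod_i q_{r_i}(x_i)$$

*is positive definite on $\Sigma_{d,N}$, and hence so is $k$.*

*(ii) Suppose that $\mathcal X$ is a metric space without isolated points, that all $v_n,w_n$ are continuous, and that $w_1(x_*,x_*)>0$ for some $x_*$. If $k$ is positive definite on $\Sigma_{d,N}$ for all $d$ and all distinct $x_1,\dots,x_d$, then $(C_N)$ holds.*

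The proof uses a standard correspondence between matrices and polynomial kernels. We write $\xi^r=\prod_i\xi_i^{r_i}$, and $[z^N]$ denotes extraction of the coefficient of $z^N$.

**Lemma 2** *A polynomial $P(\xi,\eta)=\sum_{r,c}M_{rc}\,\xi^r\bar\eta^{\,c}$ is a positive definite kernel on $\mathbb C^d$ if and only if its coefficient matrix $M$ is positive semidefinite.*

*Proof.* For points $\xi_{(h)}$ and scalars $\lambda_h$ we have

$$\sum_{h,h'}\lambda_h\bar\lambda_{h'}P(\xi_{(h)},\xi_{(h')})=\sum_{r,c}M_{rc}\,y_r\bar y_c,\qquad y_r=\sum_h\lambda_h\xi_{(h)}^r .$$

Distinct monomials are linearly independent functions, so every vector $y$ arises in this way. ■

*Proof of Proposition 1.* Let $P_N(\xi,\eta)=\sum_{r,c\in\Sigma_{d,N}}k(r,c)\,\xi^r\bar\eta^{\,c}$. Summing over each entry of $F$ separately gives

$$\begin{aligned}\sum_{n\ge0}z^nP_n(\xi,\eta)&=\prod_iV_{x_i}(z\xi_i\bar\eta_i)\prod_{i\ne j}W_{x_ix_j}(z\xi_i\bar\eta_j)\\&=\prod_iQ_{x_i}(z\xi_i\bar\eta_i)\cdot\exp\Big(\sum_{m\ge1}z^m\sum_{i,j}\ell_m(x_i,x_j)\,\xi_i^m\bar\eta_j^{\,m}\Big).\end{aligned}\qquad(3)$$

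(i) Write the last line as $A\cdot(1+B)$, where $A$ is the product of the $Q_{x_i}$. Positive definite kernels are closed under sums and products. Under $(C_N)$, the coefficients of $z^0,\dots,z^N$ in $A$ and in $B$ are therefore positive definite kernels in $(\xi,\eta)$. So is $P_N-[z^N]A=[z^N]AB$. The coefficient matrix of $[z^N]A$ is diagonal with entries $\prod_iq_{r_i}(x_i)\geq 0$, and Lemma 2 concludes.

(ii) Every list of locations is a limit of lists of distinct points. By continuity, $P_N$ is thus positive definite for repeated locations too.

Fix $y_1,\dots,y_s\in\mathcal X$ with $s\ge2$ and $y_1=x_*$. Let $L_m$ be the Hermitian form on $\mathbb C^s$ with matrix $[\ell_m(y_i,y_j)]$. For $\omega=(\alpha,p_1,\dots,p_N)$ with $\alpha\in\mathbb C$ and $p_m=(p_{mi})_i\in\mathbb C^s$, define the polynomial kernel

$$R(\omega,\omega')=[z^N]\;Q_{y_2}(z\alpha\bar\alpha')\exp\Big(\sum_{m=1}^Nz^mL_m(p_m,p'_m)\Big).$$

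We first show that $R$ is positive definite. The method is to average over many copies of the same bins, as is customary for exchangeable sequences.

Take points $\omega^1,\dots,\omega^n$. By Newton's identities and the fundamental theorem of algebra, the first $N$ power sums of $N$ complex numbers can be prescribed freely. For each $h\le n$ and $i\le s$ we can thus choose $\zeta^h_{i1},\dots,\zeta^h_{iN}$ such that

$$\mathbf 1(i=2)\,(\alpha^h)^m+\sum_{j=1}^N(\zeta^h_{ij})^m=p^h_{mi}\qquad(1\le m\le N).$$

Let $J\ge1$. Place one common bin at $y_2$. For each pair $(h,g)$ with $h\le n$ and $g\le J$, add a private group of $sN$ bins indexed by $(i,j)$, the bin $(i,j)$ being located at $y_i$. Let $\xi^{hg}$ be the vector equal to $\alpha^h$ on the common bin, to $\zeta^h_{ij}$ on the group $(h,g)$, and to $0$ elsewhere.

If $(h,g)\ne(h',g')$, the supports of $\xi^{hg}$ and $\xi^{h'g'}$ can meet only in the common bin. Hence (3) gives $P_N(\xi^{hg},\xi^{h'g'})=R(\omega^h,\omega^{h'})$. The value $C_h=P_N(\xi^{hg},\xi^{hg})$ depends on neither $g$ nor $J$. The $n\times n$ matrix with entries

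$$\frac1{J^2}\sum_{g,g'}P_N(\xi^{hg},\xi^{h'g'})=R(\omega^h,\omega^{h'})+\mathbf 1(h=h')\,\frac{C_h-R(\omega^h,\omega^h)}{J}$$

is positive semidefinite. Letting $J\to\infty$ shows that $R$ is positive definite.

By Lemma 2, the coefficient matrix of $R$ is positive semidefinite. Put $\lambda=\ell_1(x_*,x_*)=w_1(x_*,x_*)>0$. For $1\le m\le N$, the diagonal entry at the monomial $\alpha^mp_{11}^{N-m}$ is $q_m(y_2)\lambda^{N-m}/(N-m)!$, so $q_m(y_2)\ge0$. For $2\le m\le N$, the principal submatrix at the monomials $p_{mi}\,p_{11}^{N-m}$, $i\le s$, is

$$\frac{\lambda^{N-m}}{(N-m)!}\,[\ell_m(y_i,y_j)]_{i,j},$$

so $L_m$ is positive semidefinite.

It remains to treat $L_1$. Setting $\alpha=0$ and $p_2=\dots=p_N=0$ shows that $L_1(p,p')^N$ is a positive definite kernel on $\mathbb C^s$. Let $e_1$ be the first basis vector, and let $b$ satisfy $L_1(b,e_1)=0$. On the points $e_1+ub$, $u\in\mathbb C$, this kernel equals $(\lambda+L_1(b,b)\,u\bar u')^N$. Lemma 2 gives $N\lambda^{N-1}L_1(b,b)\ge0$. Every vector is a multiple of $e_1$ plus such a $b$, so $L_1$ is positive semidefinite. Since $y_2,\dots,y_s$ were arbitrary, $(C_N)$ holds. ■

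For kernels of the form (1), the criterion involves only two numerical series.

**Proposition 3** *Let $V(z)=\sum_n v_nz^n$ and $W(z)=\sum_n w_nz^n$ be real formal series with $v_0=w_0=1$ and $w_1>0$. Let $\varphi(F)=\prod_iv_{f_{ii}}\prod_{i\ne j}w_{f_{ij}}$. For each $N\ge1$ the following are equivalent:*

*(a) $\varphi$ is admissible at mass $N$;*

*(b) $k_\varphi$ is positive definite on $\Sigma_{d,N}$ for all $d$ and all costs $t_{ij}=|x_i-x_j|$ with distinct $x_1,\dots,x_d\in[0,1]$;*

*(c) the coefficients of $z,\dots,z^N$ in $\log W$ and in $V/W$ are nonnegative.*

*Proof.* Denote these coefficients by $\ell_m$ and $q_m$. For a symmetric function $\kappa$ on $\mathcal X\times\mathcal X$, the choices $v_n(x)=v_n\kappa(x,x)^n$ and $w_n(x,y)=w_n\kappa(x,y)^n$ turn (2) into (1) with $K_{ij}=\kappa(x_i,x_j)$. They give

$$\ell_m(x,y)=\ell_m\,\kappa(x,y)^m,\qquad q_m(x)=q_m\,\kappa(x,x)^m .$$

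With $\mathcal X=\{1,\dots,d\}$ and $\kappa=K$, Proposition 1(i) shows that (c) implies (a). Next, (a) implies (b) because $e^{-|x-y|}$ is positive definite. Finally, Proposition 1(ii) with $\mathcal X=[0,1]$ and $\kappa(x,y)=e^{-|x-y|}$ shows that (b) implies (c). ■

When $W(z)/W(1)$ is a probability generating function, nonnegativity of all the $\ell_m$ is the classical criterion for infinite divisibility [Steutel and van Harn, 2004]. The theorem of Cuturi [2012] is the case $V=W=1/(1-z)$, where $\ell_m=1/m$. If moreover $T=0$, identity (3) is the power sum form of the Cauchy identity [Macdonald, 1995].

As a new example, let $\theta>0$ and $\varphi(F)=\theta^{\,\#\{(i,j):f_{ij}>0\}}$. Here $V=W=(1-(1-\theta)z)/(1-z)$ and $\ell_m=(1-(1-\theta)^m)/m$. At any mass $N\ge2$, this weight is admissible exactly when $\theta\le2$.

## 3 Weights that ignore the labels of the bins

We now drop the product form. Consider a real function $\varphi$ on rectangular nonnegative integral matrices of total sum $N\geq 1$. We call it *label-free* if it is unchanged by permuting rows, permuting columns, transposing, and deleting a zero row or column.

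Two set partitions $\pi,\pi'$ of $[N]=\{1,\dots,N\}$ have an intersection table $F(\pi,\pi')=[\,|A\cap B|\,]_{A\in\pi,B\in\pi'}$. Define a symmetric matrix indexed by these partitions:

$$M_\varphi(\pi,\pi')=\varphi\big(F(\pi,\pi')\big)\prod_{A\in\pi,\,B\in\pi'}|A\cap B|!\;.$$

It plays a role similar to that of the connection matrices of Freedman *et al.* [2007].

**Proposition 4** *A label-free weight $\varphi$ is admissible at mass $N$ if and only if $M_\varphi$ is positive semidefinite.*

The sufficiency part is an abstract form of the symmetrization used by Cuturi [2012] for $\varphi=1$, which builds on Haussler [1999] and Barvinok [2008]. The new part is necessity.

*Proof.* Suppose that $M_\varphi$ and $K$ are positive semidefinite. For a sequence $\mathbf x\in\{1,\dots,d\}^N$, let $\pi(\mathbf x)$ be the partition of $[N]$ into level sets of $\mathbf x$. The kernel

$$\Gamma(\mathbf x,\mathbf y)=M_\varphi(\pi(\mathbf x),\pi(\mathbf y))\prod_{n=1}^NK_{x_ny_n}$$

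is a product of positive definite kernels. Given a table $F$, exactly $N!/\prod f_{ij}!$ pairs $(\mathbf x,\mathbf y)$ satisfy $\#\{n:x_n=i,\ y_n=j\}=f_{ij}$ for all $i,j$. On each of them, $\Gamma$ equals $\varphi(F)\prod f_{ij}!\,K_{ij}^{f_{ij}}$. Thus $N!\,k_\varphi(r,c)$ is the sum of $\Gamma(\mathbf x,\mathbf y)$ over all $\mathbf x$ with histogram $r$ and all $\mathbf y$ with histogram $c$. Such a sum is positive definite in $(r,c)$.

Conversely, suppose that $\varphi$ is admissible. The right side of (1) is a polynomial in $K$. Adding $\varepsilon$ to all entries and letting $\varepsilon\downarrow0$, we see that it is positive definite for every positive semidefinite $K$ with nonnegative entries.

Take as bins the $3^N$ pairs $(A,E)$ with $E\subseteq A\subseteq[N]$, and set $K_{(A,E),(B,E')}=|E\cap E'|$. This is a Gram matrix of indicator vectors. For a partition $\pi$ and a set $S\subseteq[N]$, let $r(\pi,S)$ be the histogram with mass $|A|$ on the bin $(A,A\cap S)$ for each $A\in\pi$. Since $\varphi$ is label-free, $k_\varphi(r(\pi,S),r(\pi',S'))$ is the value at the indicator vector of $S\cap S'$ of the polynomial

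$$Z(z_1,\dots,z_N)=\sum_F\varphi(F)\prod_{A\in\pi,\,B\in\pi'}\Big(\sum_{n\in A\cap B}z_n\Big)^{f_{AB}} .$$

Here $F$ runs over the tables with row sums $(|A|)_{A\in\pi}$ and column sums $(|B|)_{B\in\pi'}$.

A monomial whose variables are indexed by $I\subseteq[N]$ takes the value $\mathbf 1(I\subseteq S)\mathbf 1(I\subseteq S')$ at this point. Moreover $\sum_{S\supseteq I}(-1)^{N-|S|}=\mathbf 1(I=[N])$. As $Z$ is homogeneous of degree $N$, it follows that

$$\sum_{S,S'}(-1)^{|S|+|S'|}\,k_\varphi\big(r(\pi,S),r(\pi',S')\big)=[z_1\cdots z_N]\,Z .$$

The sets $A\cap B$ are disjoint and cover $[N]$, so only $F=F(\pi,\pi')$ contributes to this coefficient, and it contributes $M_\varphi(\pi,\pi')$. Hence $M_\varphi=CGC^\top$ for a real matrix $C$ and the Gram matrix $G$ of $k_\varphi$. It is therefore positive semidefinite. ■

For an example, take Pearson's statistic $\chi^2(F)=N\big(\sum f_{ij}^2/(r_ic_j)-1\big)$, the sum being over nonzero rows and columns. Let $E_\pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each block of $\pi$. Then $\chi^2(F(\pi,\pi'))=N(\langle E_\pi,E_{\pi'}\rangle-1)$, so $e^{\theta\chi^2(F(\pi,\pi'))}$ is positive definite in $(\pi,\pi')$ for $\theta\ge0$. By the two directions of Proposition 4, multiplying any admissible label-free weight by $e^{\theta\chi^2}$ gives another one.

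## 4 Factorial weights

The weight $\varphi_a$ makes sense for every real $a$. It is the product weight with

$$w_n=n!^{\,2a-1},\qquad v_n=\frac{(2n)!^{\,a}}{n!}=\binom{2n}{n}^{a}w_n ,$$

and we keep the notation $V,W$ for the two generating series. Let $K_a$ be the matrix $K$ with its diagonal multiplied by $2^a$. This is the Gram matrix of $k_{\varphi_a}$ at mass $N=1$. For this family we can decide positive definiteness at all masses for each individual $T$.

**Proposition 5** *Let $d\ge2$, let $T$ be any real symmetric $d\times d$ matrix, and let $a\in\mathbb R$.*

*(i) Suppose $a=0$ or $a\ge\frac12$. Then $k_{\varphi_a}$ is positive definite on $\Sigma_{d,N}$ for all $N$ if and only if $K_a$ is positive semidefinite. It is strictly positive definite for all $N$ if and only if $K_a$ is also invertible.*

*(ii) Suppose $a<\frac12$ and $a\ne0$. Then there is an $N_0=N_0(a,T)$ such that $k_{\varphi_a}$ is not positive definite on $\Sigma_{d,N}$ for any $N\ge N_0$.*

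For $a\ge\frac12$, the original hypothesis that $K$ is positive semidefinite therefore gives a strictly positive definite kernel, even if $K$ is singular. Indefinite matrices $K$ are allowed as well. For instance, every distance matrix $T$ gives a positive definite kernel once $a\ge\max(\frac12,\log_2(d-1))$, because $K_a$ is then diagonally dominant.

Part (ii) contradicts [Cuturi, 2007, Proposition 3] for $0<a<\frac12$, so we locate the gap. The proof of Lemma 6 there takes independent variables $\gamma_i$ with moments $n!^a$ and splits $E\big[\prod_{i,j}(\gamma_i\gamma_j)^{f_{ij}}\big]$ into a product of expectations over cells. Different cells share variables, however. The expectation actually equals $\prod_i(r_i+c_i)!^a$, which does not depend on $F\in U(r,c)$. That argument thus establishes the stated proposition only for $a=0$, and we do not rely on it.

We prove Proposition 5 through three lemmas. The first is classical [Kaluza, 1928; Hardy, 1949, Chapter IV], and we include its short proof.

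**Lemma 6 (Kaluza, Hardy)** *Let $W=\sum_n w_nz^n$ be any series with $w_0=1$, $w_n>0$ and $w_{n+1}/w_n$ nondecreasing. If $(\theta_n)$ is nondecreasing, then the coefficients of $z^n$, $n\ge1$, in $\big(\sum_n\theta_nw_nz^n\big)/W$ are nonnegative. They are positive if $(\theta_n)$ is strictly increasing. In particular, $\log W$ has nonnegative coefficients.*

*Proof.* Write $1/W=1-\sum_{j\ge1}b_jz^j$, so that $w_n=\sum_{j=1}^nb_jw_{n-j}$ for $n\ge1$ and $b_1=w_1>0$. Comparing this identity at $n$ and $n+1$ gives

$$\frac{b_{n+1}}{w_{n+1}}=\sum_{j=1}^nb_j\Big(\frac{w_{n-j}}{w_n}-\frac{w_{n+1-j}}{w_{n+1}}\Big).$$

Each bracket is nonnegative, so all $b_j\ge0$ by induction. The coefficient of $z^n$ in the quotient is

$$\theta_nw_n-\sum_{j=1}^nb_j\theta_{n-j}w_{n-j}=\sum_{j=1}^nb_jw_{n-j}(\theta_n-\theta_{n-j}),$$

which has the required sign. For $\theta_n=n$ the quotient is $z(\log W)'$. ■

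*Proof of Proposition 5(i).* Both conditions are necessary, by the case $N=1$.

For sufficiency, let $0<s\le2^a$ be such that the matrix $\kappa$, obtained from $K$ by multiplying its diagonal by $s$, is positive semidefinite. If $K_a$ is positive semidefinite we can take $s=2^a$. If it is also invertible we can take $s<2^a$.

Use (2) with $\mathcal X=\{1,\dots,d\}$, $x_i=i$, $v_n(i)=v_nK_{ii}^n$ and $w_n(i,j)=w_n\kappa_{ij}^n$. The values $w_n(i,i)$ do not enter (2), so $k=k_{\varphi_a}$. We have

$$\ell_m(i,j)=\kappa_{ij}^m\,[z^m]\log W,\qquad Q_i(z)=\widetilde Q(\kappa_{ii}z),\qquad\text{where }\ \widetilde Q(z)=\frac{V(z/s)}{W(z)} .$$

If $a=0$, then $\log W=z$ and $\widetilde Q=e^{(1/s-1)z}$. If $a\ge\frac12$, then $w_{n+1}/w_n=(n+1)^{2a-1}$ is nondecreasing, and $V(z/s)=\sum_n\theta_nw_nz^n$ with

$$\theta_n=\binom{2n}n^as^{-n},\qquad\frac{\theta_n}{\theta_{n-1}}=\frac{(4-2/n)^a}{s}\ge\frac{2^a}s\ge1 ,$$

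so Lemma 6 applies. In both cases $\log W$ and $\widetilde Q$ have nonnegative coefficients, and those of $\widetilde Q$ are all positive when $s<2^a$. Proposition 1(i) gives both assertions. ■

For part (ii), put $\nu=1-2a$, so that $\nu>0$ and $\nu\ne1$. Then $W(z)=\sum_n z^n/n!^{\,\nu}$ is an entire function of order $1/\nu$. The function $V$ is entire too, since $v_n\le4^{|a|n}w_n$.

The series $W$ normalizes the Conway–Maxwell–Poisson distribution. Geng and Xia [2022] used the theory of entire functions to show that this distribution is infinitely divisible only in the Poisson and geometric cases. The next lemma follows their approach.

**Lemma 7** *If $\nu>0$ and $\nu\ne1$, then $W$ has a complex zero.*

*Proof.* By Hadamard's factorization theorem, an entire function of finite order without zeros is the exponential of a polynomial. Suppose then that $\log W=\sum_{m=1}^p\ell_mz^m$ with $\ell_p\ne0$, and note that $\ell_1=w_1=1$. The identity $W'=(\log W)'W$ gives, for $n\ge p$,

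$$n=\sum_{m=1}^pm\ell_m\big(n(n-1)\cdots(n-m+1)\big)^\nu .$$

The $m$-th term is $m\ell_mn^{m\nu}(1+O(1/n))$. Comparing leading terms gives $p\nu=1$ and $p\ell_p=1$. Hence $p\ge2$, and the last term is $n+O(1)$, so the remaining terms have a bounded sum. But their sum is asymptotic to $m\ell_mn^{m\nu}$, where $m\geq 1$ is the largest index below $p$ with $\ell_m\ne0$. This is a contradiction. ■

The last lemma turns a zero of $W$ into a negative direction for all large Gram matrices on two bins.

**Lemma 8** *Let $a<\frac12$, $d=2$, $K_{11}=K_{22}=1$ and $K_{12}=\rho>0$. Let $z_0$ be a zero of $W$ of multiplicity $\mu+1$, and write $D[f]=f^{(\mu)}(z_0)$ for a function $f$ of $z$. Put $\tau_n=v_{n-1}/v_n$ and, for $0\le i,j\le N$,*

$$G_{ij}=k_{\varphi_a}\big((N-i,i),(N-j,j)\big),\qquad y_i=(\rho\tau_N)^{-i}D[z^i].$$

*Then*

$$\lim_{N\to\infty}\frac N{v_N}\sum_{i,j=0}^NG_{ij}\,y_i\bar y_j=-\nu\,\big|z_0W^{(\mu+1)}(z_0)\big|^2<0 .$$

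*Proof.* A $2\times2$ table of mass $N$ is determined by $(f_{22},f_{21},f_{12})=(m,b,b')$ with $n=m+b+b'\le N$. It contributes $v_{N-n}v_mw_bw_{b'}\rho^{b+b'}$ to $G_{m+b,\,m+b'}$. Define

$$\varepsilon_N=\frac1{\rho^2\tau_N},\qquad\beta_{N,n}=\frac{v_{N-n}}{v_N\tau_N^n}=\prod_{j=0}^{n-1}\frac{\tau_{N-j}}{\tau_N}\quad(n\le N),$$

with $\beta_{N,n}=0$ for $n>N$, and

$$h_n(\varepsilon)=\sum_{m+b+b'=n}\varepsilon^mv_mw_bw_{b'}\,D[z^{m+b}]\,\overline{D[z^{m+b'}]} .$$

Collecting the tables according to $n$ gives

$$\frac1{v_N}\sum_{i,j}G_{ij}\,y_i\bar y_j=\sum_{n\ge0}\beta_{N,n}\,h_n(\varepsilon_N).\qquad(4)$$

We first study $h_n$. Cauchy's estimate gives $|D[z^i]|\le\mu!\,\Lambda^i$ with $\Lambda=|z_0|+1$. For $0\le\varepsilon\le1$ we therefore have

$$|h_n(\varepsilon)|\le h_n^*:=\mu!^2\,[s^n]\,V(\Lambda^2s)W(\Lambda s)^2 .$$

Since $V$ and $W$ are entire, $\sum_nn^2h_n^*<\infty$. For the same reason the following rearrangement is absolutely convergent for real $s$:

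$$\sum_nh_n(\varepsilon)s^n=\sum_mv_m(\varepsilon s)^m|g_m(s)|^2,\qquad g_m(s)=D[z^mW(sz)].$$

The function $z^mW(z)$ vanishes to order $\mu+1$ at $z_0$, so $g_m(1)=0$ for every $m$. Also $g_0(s)=s^\mu W^{(\mu)}(sz_0)$, so $g_0'(1)=z_0W^{(\mu+1)}(z_0)$. This number is nonzero, because $W(0)=1$ forces $z_0\ne0$. Evaluating the series at $s=1$, and its second derivative at $s=1$ when $\varepsilon=0$, yields

$$\sum_nh_n(\varepsilon)=0,\qquad\sum_nn(n-1)h_n(0)=2\big|z_0W^{(\mu+1)}(z_0)\big|^2.\qquad(5)$$

We next study $\beta_{N,n}$. We have $\tau_n=\tau(n)$ with $\tau(x)=x^{1-a}(4x-2)^{-a}$. For $x\ge1$,

$$(\log\tau)'(x)=\frac{1-a}x-\frac a{x-1/2}=\frac\nu x+O(x^{-2}).$$

Thus $\tau$ is eventually increasing and tends to infinity. In particular $\varepsilon_N\to0$. For large $N$ we also have $\tau_N=\max_{1\le n\le N}\tau_n$, and hence $0\le\beta_{N,n}\le1$ for all $n$. For fixed $j$, the same formula gives $N\log(\tau_N/\tau_{N-j})\to\nu j$. For fixed $n$ it follows that

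$$N(1-\beta_{N,n})\longrightarrow\nu\,\frac{n(n-1)}2 .\qquad(6)$$

For a uniform bound, choose $C\ge2$ with $|(\log\tau)'(x)|\le C/x$ on $[1,\infty)$. If $n\le N/2$, then

$$1-\beta_{N,n}\le-\log\beta_{N,n}\le\sum_{j<n}\frac{2Cj}N\le\frac{Cn^2}N .$$

If $n>N/2$, then $1-\beta_{N,n}\le1\le2n^2/N$. So $0\le N(1-\beta_{N,n})\le Cn^2$ for all $n$ once $N$ is large.

By (4) and the first identity in (5), for large $N$,

$$\frac N{v_N}\sum_{i,j}G_{ij}\,y_i\bar y_j=-\sum_nN(1-\beta_{N,n})\,h_n(\varepsilon_N).$$

The terms are dominated by the summable sequence $Cn^2h_n^*$. The stated limit follows from (6) and the second identity in (5). ■

*Proof of Proposition 5(ii).* The histograms supported on the first two bins index a principal submatrix of the Gram matrix, so we may assume $d=2$. Replacing $K_{ij}$ by $K_{ij}/\sqrt{K_{ii}K_{jj}}$ divides $k_{\varphi_a}(r,c)$ by $\prod_iK_{ii}^{r_i/2}\prod_iK_{ii}^{c_i/2}$. This does not affect positive definiteness, so we may assume $K_{11}=K_{22}=1$. Lemma 7 provides a zero of $W$, and Lemma 8 shows that the Gram matrix has a negative eigenvalue for all large $N$. ■

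With enough bins, the failure can occur at a very small mass. The coefficient of $z^3$ in $\log W$ is

$$w_3-w_2+\tfrac13=\tfrac16\,(36^a-3\cdot4^a+2).$$

It vanishes at $a=0$, where its derivative is $\frac16\log\frac{36}{64}<0$. By Proposition 3, for every sufficiently small $a>0$ the kernel is already indefinite at mass $3$ for some finite set of bins in $[0,1]$ with the usual distance.

## 5 Discussion

### 5.1 Smallest eigenvalues

Proposition 1(i) also makes the theorem of Cuturi [2012] quantitative. Let $\varphi=1$, let $T$ have zero diagonal, and suppose that the smallest eigenvalue $\delta$ of $K$ is positive. Then $\delta\le1$. Take $\mathcal X=\{1,\dots,d\}$, $\kappa=K-\delta I$, $v_n(i)=1$ and $w_n(i,j)=\kappa_{ij}^n$. The kernel (2) is $k_\varphi$, each $\ell_m(i,j)=\kappa_{ij}^m/m$ is positive definite, and

$$Q_i(z)=\frac{1-(1-\delta)z}{1-z}=1+\delta z+\delta z^2+\cdots .$$

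The Gram matrix on $\Sigma_{d,N}$ therefore dominates the diagonal matrix with entries $\delta^{\,\#\{i:r_i>0\}}$. Its eigenvalues are all at least $\delta^{\min(d,N)}$, and so stay above $\delta^d$ as the mass grows.

### 5.2 Remaining cases

The necessary conditions of Sections 2 and 3 let the number of bins vary. For a single fixed $T$ we have a complete answer only for the family $\varphi_a$, and we have not estimated the threshold $N_0$ of Proposition 5(ii).

We have also left aside weights that neither factor over cells nor ignore labels. These contain a problem of a different kind. If $d=N$ and $\varphi$ is supported on the permutation matrices $P_\sigma$, positive definiteness amounts to the inequality $\sum_\sigma\varphi(P_\sigma)\prod_iK_{i\sigma(i)}\ge0$. A general criterion would thus have to decide every linear inequality between immanants of positive semidefinite matrices with positive entries.
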